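\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}[lem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hR}{\widehat R}
\newcommand{\hL}{\widehat L}
\newcommand{\hF}{\widehat F}
\newcommand{\hG}{\widehat G}
\newcommand{\hpsi}{\widehat\psi}
\newcommand{\wprv}{w^{\mathsf{Priv}}}
\newcommand{\hprv}{h^{\mathsf{Priv}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private Margin Guarantees from Random Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the dimension-independent margin guarantee of
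Bassily, Mohri and Suresh for linear classification under pure differential
privacy (DP). It rests on one observation: on $m$ points in the unit ball of
any dimension, a random halfspace has error at most the optimal $\rho$-margin
loss with probability at least $\frac12(4m)^{-1/\rho^2}$. The proof uses no
Johnson--Lindenstrauss transform, no cover and no VC theory, and it saves a
logarithmic factor. We also give short proofs of their two guarantees for
efficient learning. For linear hypotheses, one pass over the data followed by
Gaussian noise suffices. For shift-invariant kernels, the result then follows
by comparing the square roots of two Gram matrices.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} limits what a trained model can reveal
about any one training example. For linear classification the requirement is
severe, since even thresholds on the real line are not privately PAC learnable
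\cite{ALMM19}. Margins offer a way around this obstacle. Nguyen, Ullman and
Zakynthinou \cite{NUZ20} showed that data separable with a margin can be
learned privately with a sample size independent of the dimension. Bassily,
Mohri and Suresh \cite{BMS22} removed the separability assumption and proved
private versions of the classical confidence-margin bounds.

Both papers eliminate the dimension by projecting the data with a
Johnson--Lindenstrauss (JL) transform and then solving a low-dimensional
problem. Is that step needed? We show that it is not, and that the proofs
become shorter without it.

\textbf{Main contributions.}
We take as the main theorem of \cite{BMS22} its pure DP relative deviation
margin bound (Theorem~3.1 there). In Section~\ref{sec:pure}, we prove a
stronger bound, with explicit constants, for an algorithm that draws random
halfspaces and privately selects one. A Gaussian change of variables replaces
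the JL lemma and the cover. A Chernoff bound for a single hypothesis replaces
the relative deviation bound for VC classes. Since the original theorem is
phrased for a particular algorithm, Appendix~\ref{app:original} also derives
it for that algorithm.

Two further theorems are called main results in \cite{BMS22}: the efficient
linear learner (Theorem~3.2 there) and the kernel learner (Theorem~4.2 there).
In Sections~\ref{sec:eff} and~\ref{sec:kernel}, we obtain their privacy,
accuracy and efficiency guarantees in full, using simpler algorithms. The
linear learner runs in time $O(md)$. We do not treat the results of
\cite{BMS22} on neural networks, label privacy or margin selection.

\subsection{Related work}

\textbf{Prior work on pure DP learning of halfspaces.}
The pure DP learners of \cite{NUZ20,BMS22} are the closest to ours. They
project, cover a ball in the projected space, run the exponential mechanism
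\cite{MT07}, and apply a VC bound. Ghazi, Kumar, Manurangsi and Nguyen
\cite{GKMN21} analyze the exponential mechanism through the probability that a
random unit vector is good. They require the output itself to have a margin,
and their lower bound on this probability is $2^{-O(d)}$. Private selection
from a random, data-independent list is due to Beimel, Nissim and Stemmer
\cite{BNS19}, building on \cite{KLNRS11}. Alon, Moran, Schefler and Yehudayoff
\cite{AMSY23} characterize pure DP learnability by the existence of a random
hypothesis that fits each realizable sample with inverse polynomial
probability. Lemma~\ref{lem:random} shows that, for margin classification, a
Gaussian vector is such a hypothesis.

\textbf{Prior work on Gaussian shifts.}
Centering a Gaussian at a large-margin vector is the idea behind the
PAC-Bayesian margin bounds of \cite{LST02,McA03}. The inequality we use for
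shifted symmetric sets is classical (see \cite{LS01}), and we include its
one-line proof. Repeatedly guessing Gaussian vectors also appears in the
non-private algorithm of \cite{APS26}. Our contribution is to observe that
these ideas suffice for the theorem of \cite{BMS22}.

\textbf{Prior work on efficient DP linear and kernel classifiers.}
Jain and Thakurta \cite{JT14} showed that Gaussian output noise has a
dimension-independent effect on linear predictions. Arora et al.\
\cite{ABGMU22} obtained the rate $1/\sqrt{\varepsilon m}$ by perturbing a
constrained regularized empirical minimizer. Wang, Zhu and Wang \cite{WZW25}
obtain faster rates for nearly separable data, using the JL transform. Our
efficient learner combines output noise with a passive-aggressive update
\cite{CDKSS06}, privacy through nonexpansive updates
\cite{HRS16,WLKCJN17}, and online-to-batch conversion \cite{CCG04}. None of
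these ingredients is new, but together they need neither an optimization
subroutine nor confidence boosting. For kernels we use random Fourier features
\cite{RR07}, as in \cite{BMS22}. The comparison of square roots of Gram
matrices follows Cortes, Mohri and Talwalkar \cite{CMT10}.

\section{Preliminaries}

Let $\Ball^d(r)$ be the Euclidean ball of radius $r$ in $\R^d$, let $\D$ be a
distribution on $\Ball^d(r)\times\{\pm1\}$, and let
$S=((x_i,y_i))_{i=1}^m$ be a sample. The error of a real-valued hypothesis $h$
is $R_\D(h)=\P_{(x,y)\sim\D}[yh(x)\le0]$. For $\rho>0$, its empirical margin
and hinge losses are
\[
\hR^\rho_S(h)=\frac1m\sum_{i=1}^m 1_{y_ih(x_i)\le\rho},\qquad
\hL^\rho_S(h)=\frac1m\sum_{i=1}^m\Big(1-\frac{y_ih(x_i)}{\rho}\Big)_+,
\]
and $\hR_S=\hR_S^0$ is the empirical error. We identify $w\in\R^d$ with
$x\mapsto\ip wx$. Given a norm bound $\Lambda$, we write
\[
B=\frac{\Lambda r}{\rho},\qquad
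R^*_S=\min_{w\in\Ball^d(\Lambda)}\hR^\rho_S(w),\qquad
L^*_S=\min_{w\in\Ball^d(\Lambda)}\hL^\rho_S(w).
\]
As in \cite{BMS22}, the output of a learner need not lie in
$\Ball^d(\Lambda)$. Accuracy guarantees are over $S\sim\D^m$ and the
randomness of the algorithm. Logarithms are natural, and inside $O(\cdot)$ they
are understood to be at least $1$. Matrix norms are operator norms.

\begin{defn}[Differential privacy]
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$\P[\mathcal A(S)\in E]\le e^\varepsilon\,\P[\mathcal A(S')\in E]+\delta$ for
all events $E$ and all samples $S,S'$ differing in one example. It is
$\varepsilon$-DP, or pure DP, if this holds with $\delta=0$.
\end{defn}

\section{Private Linear Classification with Margin Guarantees}

\subsection{A Pure DP Algorithm}\label{sec:pure}

For $B\ge1$, \cite[Theorem~3.1]{BMS22} gives an $\varepsilon$-DP learner whose
output satisfies, with probability at least $1-\beta$,
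\begin{equation}\label{eq:bms-pure}
R_\D(\wprv)\le R^*_S+O\Bigg(\sqrt{\frac{R^*_SM}{m}}+\frac Mm
+\frac{B^2\log\frac m\beta\,\log\frac B\beta}{\varepsilon m}\Bigg),
\quad M=B^2\log^2\frac m\beta+\log\frac1\beta .
\end{equation}
(The bound is written there as a minimum over $w$, which is attained when
$\hR^\rho_S(w)=R^*_S$.)

A random direction in high dimension is almost orthogonal to the best one. A
learner, however, only has to get $m$ signs right, and a small tilt toward the
best direction achieves that. The next lemma computes the cost of the tilt.

\begin{lem}\label{lem:random}
For every sample $S$, a standard Gaussian vector $g\in\R^d$ satisfies
\[
\P\big[\hR_S(g)\le R^*_S\big]\ \ge\ \tfrac12(4m)^{-B^2}.
\]
\end{lem}

\begin{proof}
Let $w^*$ attain $R^*_S$. Put $a=\sqrt{2\log(4m)}$ and $u=(ar/\rho)w^*$, so
that $\|u\|\le aB$. Let
\[
V=\{v\in\R^d: |\ip v{x_i}|\le ar\text{ for all }i\}.
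\]
If $v\in V$ and $y_i\ip{w^*}{x_i}>\rho$, then $y_i\ip{u+v}{x_i}>ar-ar=0$. Thus
$\hR_S\le R^*_S$ on $u+V$. By the union bound,
$\P[g\in V]\ge1-2me^{-a^2/2}=\frac12$. Writing $\varphi$ for the density of $g$
and using $V=-V$,
\[
\P[g\in u+V]=\int_V\frac{\varphi(u+v)+\varphi(u-v)}2\,dv
=e^{-\|u\|^2/2}\int_V\cosh\ip uv\,\varphi(v)\,dv
\ge\tfrac12(4m)^{-B^2}.\qedhere
\]
\end{proof}

It is therefore enough to draw about $(4m)^{B^2}$ random vectors and to select
one of them privately. Algorithm~\ref{alg:pure} does this.

\begin{algorithm}[ht]
\caption{Private Selection among Random Halfspaces}\label{alg:pure}
\begin{algorithmic}[1]
\REQUIRE Sample $S$; privacy parameter $\varepsilon$; $B=\Lambda r/\rho$;
confidence parameter $\beta$.
\STATE Let $N=\lceil2(4m)^{B^2}\log(3/\beta)\rceil$. Draw $w_1,\dots,w_N$
independently from $\cN(0,I_d)$.
\STATE Return $\wprv=w_j$, where $j$ is drawn with probability proportional to
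$e^{-\varepsilon m\hR_S(w_j)/2}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:pure}
Let $\varepsilon,\rho>0$ and $\beta\in(0,1)$, and let
$A=B^2\log(4m)+2\log(4/\beta)$. Algorithm~\ref{alg:pure} is $\varepsilon$-DP
and, with probability at least $1-\beta$,
\begin{equation}\label{eq:pure}
R_\D(\wprv)\le R^*_S+\sqrt{\frac{2R^*_SA}{m}}+\frac{3A}{m}
+\frac{3A}{\varepsilon m}.
\end{equation}
\end{thm}

The rest of the proof is a union bound, given in Appendix~\ref{app:pure}. For
$B\ge1$ we have $A=O(B^2\log(m/\beta))$, so \eqref{eq:pure} implies
\eqref{eq:bms-pure}, with one logarithm in place of each product of two. As
with the original algorithm, the running time is exponential in $B^2$.

\subsection{An Efficient Private Algorithm}\label{sec:eff}

For $\delta<1/m$ and $\varepsilon\le\log(1/\delta)$,
\cite[Theorem~3.2]{BMS22} gives an $(\varepsilon,\delta)$-DP learner that runs
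in time $O(md\log\max(d,m)+\varepsilon m^2\log m/\log^{3/2}(1/\delta))$ and
satisfies, with probability at least $1-\beta$,
\begin{equation}\label{eq:bms-eff}
R_\D(\wprv)\le L^*_S+O\Bigg(\sqrt{\frac{\log\frac1\beta}{m}}+\frac B{\sqrt m}
+\frac{B\sqrt{\log\frac m\beta\,\log\frac1\beta}\,\log^{3/4}\frac1\delta}
{\sqrt{\varepsilon m}}\Bigg).
\end{equation}
That learner combines a fast JL transform, resampling with group privacy, a
smoothed phased SGD, and confidence boosting.

Algorithm~\ref{alg:eff} instead makes one pass over the data. Its updates never
increase the distance between two runs, so one example has little influence on
the average iterate. The noise that hides this influence affects the error only
through inner products with test points, so the dimension plays no role.
Throughout, we write
\[
s=\frac{\sqrt{2\log(1/\delta)+\varepsilon}}{\varepsilon},\qquad
b=\sqrt{2\log(4/\beta)},\qquad \eta=\frac{B}{\sqrt{m(1+4sb)}},
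\]
and $\Pi$ for the Euclidean projection onto $\Ball^d(B)$.

\begin{algorithm}[ht]
\caption{One-Pass Private Learner of Linear Classifiers}\label{alg:eff}
\begin{algorithmic}[1]
\REQUIRE Sample $S$; privacy parameters $\varepsilon,\delta$; parameters
$\Lambda,r,\rho$; confidence parameter $\beta$.
\STATE Let $z_i=y_ix_i/r$ for all $i$, and let $v_1=0$.
\STATE For $i=1,\dots,m$, let $\tau_i=\min\{\eta,(1-\ip{v_i}{z_i})_+\}$ and
$v_{i+1}=\Pi(v_i+\tau_iz_i)$.
\STATE Return $\wprv=\bar v+g$, where $\bar v=\frac1m\sum_{i=1}^mv_i$ and
$g\sim\cN(0,(2\eta s)^2I_d)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:eff}
Let $\varepsilon,\rho>0$ and $\delta,\beta\in(0,1)$. Algorithm~\ref{alg:eff} is
$(\varepsilon,\delta)$-DP, runs in time $O(md)$ and, with probability at least
$1-\beta$, satisfies
\[
R_\D(\wprv)\le L^*_S+\frac{B}{\sqrt m}\Big(\sqrt{1+4sb}+b\Big).
\]
\end{thm}

The proof is in Appendix~\ref{app:eff}. Since
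$4b/\sqrt\varepsilon\le2+2b^2/\varepsilon$, we have
\begin{equation}\label{eq:sb}
1+4sb\le3+\frac{4b\sqrt{2\log(1/\delta)}+2b^2}{\varepsilon}
=O\Big(1+\frac{\log(1/\beta)\log(1/\delta)}{\varepsilon}\Big).
\end{equation}
For $\varepsilon\le\log(1/\delta)$, the excess over $L^*_S$ is therefore
$O\big(B\sqrt{\log(1/\beta)\log(1/\delta)/(\varepsilon m)}\big)$, which implies
\eqref{eq:bms-eff}.

\section{Private Kernel-Based Classification with Margin Guarantees}
\label{sec:kernel}

Let $K$ be a continuous, positive definite, shift-invariant kernel on $\R^d$
with $K(x,x)=r^2$, and let $\mathcal H_\Lambda$ be the ball of radius $\Lambda$
in its reproducing kernel Hilbert space. By Bochner's theorem,
$K(x,x')=r^2\,\E_{\omega\sim P_K}\cos\ip\omega{x-x'}$ for some distribution
$P_K$. As in \cite{BMS22}, we assume that $P_K$ can be sampled. Theorem~4.2
there asserts \eqref{eq:bms-eff} for all $\varepsilon>0$ and $\delta\in(0,1)$,
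with $L^*_S$ replaced by $\min_{h\in\mathcal H_\Lambda}\hL^\rho_S(h)$.

\paragraph{Overview of the technique.}
We run the linear learner on random Fourier features. To show that these
features preserve the optimal hinge loss, \cite{BMS22} introduces a regularized
SVM and bounds its dual variables. We use instead that the optimal loss is a
Lipschitz function of the square root of the Gram matrix.

\begin{algorithm}[ht]
\caption{Private Learner of Kernel Classifiers}\label{alg:kernel}
\begin{algorithmic}[1]
\REQUIRE Sample $S$; kernel $K$; parameters
$\varepsilon,\delta,\Lambda,\rho,\beta$.
\STATE Let $D=\lceil2m^2\log(4m^2/\beta)\rceil$. Draw
$\omega_1,\dots,\omega_D$ independently from $P_K$.
\STATE Let $\hpsi(x)=\frac r{\sqrt D}
(\cos\ip{\omega_j}x,\sin\ip{\omega_j}x)_{j=1}^D\in\Ball^{2D}(r)$.
\STATE Compute $\wprv$ by running Algorithm~\ref{alg:eff} on
$((\hpsi(x_i),y_i))_{i=1}^m$ with confidence parameter $\beta/2$. If
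$\varepsilon>\log(1/\delta)$, use its $m$-pass version
(Appendix~\ref{app:passes}).
\STATE Return $\hprv=\ip{\wprv}{\hpsi(\cdot)}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:kernel}
Let $\varepsilon,\rho>0$ and $\delta,\beta\in(0,1)$.
Algorithm~\ref{alg:kernel} is $(\varepsilon,\delta)$-DP, runs in time
polynomial in $m$, $d$ and $\log(1/\beta)$ and, with probability at least
$1-\beta$, satisfies
\[
R_\D(\hprv)\le\min_{h\in\mathcal H_\Lambda}\hL^\rho_S(h)
+O\Bigg(\sqrt{\frac{\log\frac1\beta}m}+\frac B{\sqrt m}
+B\sqrt{\frac{\log\frac1\beta\,\log\frac1\delta}{\varepsilon m}}\Bigg).
\]
\end{thm}

The proof is in Appendix~\ref{app:kernel}. Each term is at most a constant
times its counterpart in \eqref{eq:bms-eff}.

\section{Conclusion}

The private margin guarantees of \cite{BMS22} for linear and kernel classifiers
can all be proved without the JL transform. In both of our linear learners, the
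dimension disappears because a Gaussian vector has a small inner product with
any fixed point of the ball, however long the vector itself is. The resulting
bounds have fewer logarithmic factors, and the efficient linear learner runs in
time linear in the size of its input.

\appendix

\section{Useful Lemmas}

We use three textbook tail bounds, valid for all $t>0$.
Theorem~\ref{thm:pure} needs only the first two.
\begin{itemize}
\item \emph{Gaussian.} If $Z\sim\cN(0,1)$, then $\P[Z>t]\le e^{-t^2/2}$.
\item \emph{Chernoff.} If $\hat p$ is the mean of $m$ independent
Bernoulli$(p)$ variables, then $\P[p>\hat p+\sqrt{tp}\,]\le e^{-mt/2}$.
\item \emph{Hoeffding--Azuma.} If $X_1,\dots,X_n$ are adapted to a filtration
$(\mathcal F_i)$ and take values in a fixed interval of length $2c$, then
$\P\big[\frac1n\sum_i(\E[X_i\mid\mathcal F_{i-1}]-X_i)>t\big]
\le e^{-nt^2/(2c^2)}$.
\end{itemize}
For the efficient algorithms we also need the standard Gaussian mechanism, in a
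form valid for every $\varepsilon>0$.

\begin{lem}\label{lem:gauss}
If $\|v(S)-v(S')\|\le\Delta$ whenever $S,S'$ differ in one example, then
$v(S)+\cN(0,(\Delta s)^2I_d)$ is $(\varepsilon,\delta)$-DP.
\end{lem}

\begin{proof}
On input $S$, the log-likelihood ratio between the two output distributions has
law $\cN(\mu^2/2,\mu^2)$, where $\mu=\|v(S)-v(S')\|/(\Delta s)\le1/s$. It
suffices to show that it exceeds $\varepsilon$ with probability at most
$\delta$. That probability is at most $\P[Z>t]$, where
$t=\varepsilon s-\frac1{2s}$. Here $t>0$ because $\varepsilon s^2\ge1$, and
$t^2\ge\varepsilon^2s^2-\varepsilon=2\log(1/\delta)$.
\end{proof}

\section{Proofs for Linear Classification}

\subsection{Proof of Theorem~\ref{thm:pure}}\label{app:pure}

\begin{proof}
Fix the list $w_1,\dots,w_N$, which is independent of $S$. Changing one example
changes each weight $e^{-\varepsilon m\hR_S(w_j)/2}$, and hence their sum, by a
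factor of at most $e^{\varepsilon/2}$. The algorithm is therefore
$\varepsilon$-DP.

We will use only two properties of the list, besides its independence from $S$:
\begin{equation}\label{eq:list}
\P\Big[\min_j\hR_S(w_j)>R^*_S\Big]\le\frac\beta3\ \text{ for every }S,
\qquad\text{and}\qquad Ne^{-A}\le\frac\beta3 .
\end{equation}
The first follows from Lemma~\ref{lem:random}, which bounds the probability by
$\exp(-\frac N2(4m)^{-B^2})$. The second holds because
$N\le3(4m)^{B^2}\log(3/\beta)\le4(4m)^{B^2}/\beta$.

Let $t=2A/m$. A candidate whose empirical error exceeds the smallest one by
more than $t/\varepsilon$ is selected with probability at most $e^{-A}$. By the
Chernoff bound, each candidate violates
$R_\D(w_j)\le\hR_S(w_j)+\sqrt{tR_\D(w_j)}$ with probability at most $e^{-A}$.
By \eqref{eq:list} and the union bound, with probability at least $1-\beta$,
the error $R=R_\D(\wprv)$ thus satisfies
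\[
R\le q+\sqrt{tR},\qquad\text{where } q=R^*_S+t/\varepsilon .
\]
Solving this quadratic inequality gives $\sqrt R\le\sqrt q+\sqrt t$, and so
\[
R\le q+\sqrt{tq}+t
\le R^*_S+\sqrt{tR^*_S}+t\Big(1+\frac1{\sqrt\varepsilon}+\frac1\varepsilon\Big)
\le R^*_S+\sqrt{tR^*_S}+\frac{3t}2\Big(1+\frac1\varepsilon\Big).\qedhere
\]
\end{proof}

\subsection{The Original Algorithm}\label{app:original}

Nothing else in the paper depends on this subsection. Let $B\ge1$. Algorithm~1
of \cite{BMS22} performs the same selection step on the list
$\{\Phi^\top c:c\in\mathcal C\}$. Here $\Phi$ is a $k\times d$ matrix with
independent uniform $\pm1/\sqrt k$ entries, and $\mathcal C$ is a
$\frac\rho{10r}$-cover of $\Ball^k(2\Lambda)$. We take
$k=\lceil48B^2\log(24m/\beta)\rceil$, and $|\mathcal C|\le(1+40B)^k$ by the
usual volume bound. It only remains to check \eqref{eq:list} for this list,
which is the JL computation of \cite{NUZ20,BMS22}.

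For fixed $v$ and $\gamma\in(0,1)$, Achlioptas \cite{Ach03} shows that
$\big|\|\Phi v\|^2-\|v\|^2\big|\le\gamma\|v\|^2$, except with probability
$2e^{-k\gamma^2/12}$. Apply this with $\gamma=1/(2B)$ to the $3m+1$ vectors
$w^*/\Lambda$, $x_i/r$ and $w^*/\Lambda\pm x_i/r$, where $w^*$ attains $R^*_S$.
Using polarization, with probability at least $1-\beta/3$ we have, for all $i$,
\[
\|\Phi w^*\|\le2\Lambda,\qquad\|\Phi x_i\|\le2r,\qquad
|\ip{\Phi w^*}{\Phi x_i}-\ip{w^*}{x_i}|\le\gamma\Lambda r=\rho/2 .
\]
The point $c\in\mathcal C$ nearest to $\Phi w^*$ then satisfies
$|\ip{\Phi^\top c-w^*}{x_i}|\le\rho/5+\rho/2<\rho$, so
$\hR_S(\Phi^\top c)\le R^*_S$. Hence the algorithm is $\varepsilon$-DP and
satisfies \eqref{eq:pure} with
\[
A=\log(3|\mathcal C|/\beta)=O\big(B^2\log(m/\beta)\log(41B)\big).
\]
This gives \eqref{eq:bms-pure} when $B^2\le m$. When $B^2>m$, the bound
\eqref{eq:bms-pure} is trivial.

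\subsection{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

\begin{proof}
Each of the $m$ updates takes time $O(d)$. For $z=yx/r$, which has norm at most
$1$, let $f_z(v)=(1-\ip vz)_+$. Write $f_i=f_{z_i}$, $\hF=\frac1m\sum_if_i$
and $F=\E_zf_z$, where $\E_z$ is over $(x,y)\sim\D$. Then $R_\D\le F$. By
rescaling, $\hF(u)=L^*_S$ for some $u\in\Ball^d(B)$.

\textbf{Privacy.}
The step length is a nonincreasing, $1$-Lipschitz function of $\ip vz$. So if
two iterates $v,v'$ are updated on the same $z$, then
\[
(v+\tau z)-(v'+\tau'z)=(I-czz^\top)(v-v')\quad\text{for some }c\in[0,1].
\]
Neither this step nor $\Pi$ increases their distance. An update on two
different examples increases it by at most $2\eta$. Changing one example
therefore moves $\bar v$ by at most $2\eta$, and Lemma~\ref{lem:gauss} applies.

\textbf{Regret.}
If $\tau_i>0$, then $\ip{v_i}{z_i}=1-f_i(v_i)$, while
$\ip u{z_i}\ge1-f_i(u)$ always holds. Hence
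\begin{align}
\|v_{i+1}-u\|^2-\|v_i-u\|^2
&\le2\tau_if_i(u)-\big(2\tau_if_i(v_i)-\tau_i^2\big)\notag\\
&\le2\eta f_i(u)-\big(2\eta f_i(v_i)-\eta^2\big),\label{eq:step}
\end{align}
because $f_i(u)\ge0$ and $\tau_i$ maximizes $2\tau f_i(v_i)-\tau^2$ over
$\tau\in[0,\eta]$. Summing over $i$ gives
\begin{equation}\label{eq:regret}
\frac1m\sum_{i=1}^mf_i(v_i)\le L^*_S+\frac{B^2}{2\eta m}+\frac\eta2 .
\end{equation}

\textbf{Generalization.}
The iterate $v_i$ depends only on $z_1,\dots,z_{i-1}$, so $f_i(v_i)$ has
conditional mean $F(v_i)$. It also lies in $[1-B,1+B]$. By convexity and the
Hoeffding--Azuma bound, except with probability $e^{-b^2/2}=\beta/4$,
\begin{equation}\label{eq:batch}
F(\bar v)\le\frac1m\sum_{i=1}^mF(v_i)
\le\frac1m\sum_{i=1}^mf_i(v_i)+\frac{Bb}{\sqrt m}.
\end{equation}

\textbf{Noise.}
Let $\sigma=2\eta s$ and $X=\E_z|\ip gz|$, so that
$F(\bar v+g)\le F(\bar v)+X$. By Jensen's inequality,
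$\E_ge^{bX/\sigma}\le\E_z\E_ge^{b|\ip gz|/\sigma}\le2e^{b^2/2}$. By Markov's
inequality, except with probability $2e^{-b^2/2}=\beta/2$,
\begin{equation}\label{eq:noise}
X\le\sigma b=2\eta sb .
\end{equation}
Combining \eqref{eq:regret}, \eqref{eq:batch} and \eqref{eq:noise} yields
\[
R_\D(\wprv)\le L^*_S+\frac{B^2}{2\eta m}+\frac\eta2(1+4sb)+\frac{Bb}{\sqrt m}
=L^*_S+\frac B{\sqrt m}\Big(\sqrt{1+4sb}+b\Big).\qedhere
\]
\end{proof}

\subsection{Large Values of the Privacy Parameter}\label{app:passes}

The kernel theorem of \cite{BMS22} also allows $\varepsilon>\log(1/\delta)$,
where the term $Bb/\sqrt m$ may exceed the bound \eqref{eq:bms-eff}. For this
range only, we use the \emph{$m$-pass version} of Algorithm~\ref{alg:eff}. It
runs through $z_1,\dots,z_m$ in order $m$ times, with steps capped at $\eta/m$
instead of $\eta$. It then adds the same noise to the average $\bar v$ of
$v_1,\dots,v_{m^2}$.

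\begin{lem}\label{lem:passes}
The $m$-pass version is $(\varepsilon,\delta)$-DP and, with probability at
least $1-\beta$, satisfies
$R_\D(\wprv)\le L^*_S+\big(B\sqrt{1+4sb}+3B+b\big)/\sqrt m$.
\end{lem}

\begin{proof}
A changed example is used $m$ times, and each use adds at most $2\eta/m$ to the
distance between the two runs. Privacy follows as before.

Let $f_t$ denote the loss used at step $t$. Any two iterates of one pass are
within distance $\eta$. So the value of $\hF$ at each of them exceeds the
average of $f_t(v_t)$ over that pass by at most $\eta\le B/\sqrt m$. By
convexity, and by summing \eqref{eq:step} with $\eta/m$ in place of $\eta$,
\[
\hF(\bar v)\le\frac1{m^2}\sum_{t=1}^{m^2}f_t(v_t)+\frac B{\sqrt m}
\le L^*_S+\frac{B^2}{2\eta m}+\frac\eta2+\frac B{\sqrt m}.
\]
The standard Rademacher bound for the ramp loss
\cite[Theorem~3.3, Lemma~5.7 and Theorem~5.10]{MRT18} states that, with
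probability at least $1-\beta/2$, all $v\in\Ball^d(B)$ satisfy
\[
\E_z\min\{1,f_z(v)\}\le\hF(v)+\frac{2B}{\sqrt m}
+\sqrt{\frac{\log(2/\beta)}{2m}} .
\]
The last term is at most $b/\sqrt m$. Since
$R_\D(\bar v+g)\le\E_z\min\{1,f_z(\bar v)\}+X$, the claim follows from
\eqref{eq:noise} and the choice of $\eta$.
\end{proof}

\section{Proofs for Kernel-Based Classification}\label{app:kernel}

\begin{lem}\label{lem:gram}
Consider two lists of $m$ vectors in Hilbert spaces, with the same labels and
with Gram matrices $G$ and $\hG$. Their minimal empirical $\rho$-hinge losses,
over linear predictors of norm at most $\Lambda$, differ by at most
$\frac\Lambda\rho\big(\|G-\hG\|/m\big)^{1/2}$.
\end{lem}

\begin{proof}
The minimal loss depends only on the Gram matrix: a predictor can be projected
onto the span of the vectors, and lists with equal Gram matrices are related by
an isometry of their spans. We may thus take the two lists to be the columns of
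$P=G^{1/2}$ and $Q=\hG^{1/2}$. For each $w\in\Ball^m(\Lambda)$, the two losses
differ by at most
\[
\frac{\|(P-Q)w\|_1}{\rho m}\le\frac{\Lambda\|P-Q\|}{\rho\sqrt m}.
\]
Let $v$ be a unit eigenvector of $P-Q$ whose eigenvalue $\lambda$ satisfies
$|\lambda|=\|P-Q\|$. Since $G-\hG=P(P-Q)+(P-Q)Q$ and $P,Q$ are positive
semidefinite,
\[
\|G-\hG\|\ge|v^\top(G-\hG)v|=|\lambda|\,v^\top(P+Q)v
\ge|\lambda|\,|v^\top(P-Q)v|=\|P-Q\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
The map $\hpsi$ is independent of $S$, so privacy is inherited from the linear
learner. Apart from sampling the $\omega_j$, the running time is
$O(mDd+m^2D)$.

Fix $S$, and let $G_{ij}=K(x_i,x_j)$ and
$\hG_{ij}=\ip{\hpsi(x_i)}{\hpsi(x_j)}$. Each $\hG_{ij}$ is an average of $D$
independent variables in $[-r^2,r^2]$ with mean $G_{ij}$. By Hoeffding's bound,
all entries of $G-\hG$ are at most $r^2/m$ in absolute value, except with
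probability $2m^2e^{-D/(2m^2)}\le\beta/2$. In that case $\|G-\hG\|\le r^2$, so
by Lemma~\ref{lem:gram} the minimal hinge loss on the features $\hpsi(x_i)$ is
at most
\[
\min_{h\in\mathcal H_\Lambda}\hL^\rho_S(h)+\frac B{\sqrt m}.
\]
For each fixed $\hpsi$, the transformed sample is i.i.d.\ in
$\Ball^{2D}(r)\times\{\pm1\}$. Apply Theorem~\ref{thm:eff} to it if
$\varepsilon\le\log(1/\delta)$, and Lemma~\ref{lem:passes} otherwise, with
failure probability $\beta/2$. The estimate \eqref{eq:sb} and a union bound
give the theorem.
\end{proof}

\end{document}
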